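# Scalar-on-Image Regression with Jumps: The Limits of the Soft-Thresholded Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a soft-thresholded Gaussian process prior can recover a coefficient image that jumps at the edge of its support. We work in dimension $d\ge2$, with $n$ subjects, well-conditioned random predictors, known noise variance, and a polynomial number of voxels that is at least $n^d$. The coefficient is Lipschitz and bounded away from zero on separated, smooth, strongly convex regions, and vanishes elsewhere. Rates are worst-case $L^2$ rates up to logarithmic factors, and the prior may depend on $n$. Over all stationary kernels with polynomially bounded variance and threshold, the best posterior contraction rate is $n^{-1/(d+3)}$. It is attained by a kernel of turning-bands type. Gaussian priors cannot beat $n^{-1/(2d+2)}$, and neither can thresholded isotropic Matérn or squared-exponential priors under the same polynomial bound. The minimax rate $n^{-1/(d+2)}$ is attained, even for nonconvex smooth regions, by a periodic kernel whose standard deviation and threshold are $\exp\{cn^{1/(d+2)}\}$. Among periodic kernels, this power of $n$ in the exponent cannot be lowered.

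## 1 Introduction

In scalar-on-image regression the coefficient is usually expected to vanish outside a few regions. Priors differ in how they treat the edges of those regions. The Ising prior of Goldsmith et al. (2014) switches voxels on and off, so it allows jumps. Kang, Reich and Staicu (2016) instead pass a stationary Gaussian process through the soft-thresholding function, which makes the transition gradual. Their theory concerns posterior consistency, without a rate, and assumes that the true coefficient is continuous. We ask how far it can be improved once continuity is dropped, if the kernel and threshold are chosen as well as possible.

Without a threshold, the obstruction is familiar. Linear methods are suboptimal for images with edges (Korostelev and Tsybakov, 1993), and indicators of smooth sets have slowly decaying Kolmogorov widths (Cohen et al., 2022). Castillo (2008) derived lower bounds for Gaussian priors from their concentration functions. Agapiou and Wang (2024) showed that, in white noise, all Gaussian priors are limited to the linear rate on Besov bodies. Priors that model the boundary directly avoid this problem (Li and Ghosal, 2017). None of these results determines what a thresholded process can do.

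Soft thresholding is Lipschitz, so a jump in the coefficient requires a jump in the latent process. One might therefore expect no gain from it. This is wrong, because on the null region the latent process only has to stay between the two thresholds. For strongly convex regions, under the conditions of Section 3.2, we obtain the following rates up to logarithmic factors. Here *polynomial scale* means that the threshold and latent variance are bounded by a power of $n$.

| Prior | Rate | $d=2$ |
|---|---|---|
| Any centered Gaussian prior | no better than $n^{-1/(2d+2)}$ | $n^{-1/6}$ |
| Thresholded, radially nonincreasing spectral density, polynomial scale | no better than $n^{-1/(2d+2)}$ | $n^{-1/6}$ |
| Best thresholded stationary prior of polynomial scale | $n^{-1/(d+3)}$ | $n^{-1/5}$ |
| Best thresholded stationary prior of any scale | $n^{-1/(d+2)}$, the minimax rate | $n^{-1/4}$ |

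The first row adapts the known linear obstruction to this model. To our knowledge the other three are new. The lower bounds concern the posterior itself, not merely the sufficient conditions of contraction theorems.

The main lower bound has two steps. Gaussian isoperimetry shows that an accurate posterior produces a small linear space whose thresholded elements approximate every image. A determinant argument then shows that such a space must be large. Telescoping determinants are a classical device in stochastic regression (Lai and Wei, 1982). Our version must tolerate small sets on which the threshold hides very large errors.

Several other ideas are borrowed. The cap construction and the approximation of convex bodies by half-spaces go back to Dudley (1974). Sums of one-dimensional processes along finitely many directions come from the turning-bands method of Matheron (1973). Saul (2022) used rectification to lower the rank needed to represent sparse matrices. Lemma A6 follows the approximation technique of Demailly (1992).

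## 2 Model

### 2.1 Scalar-on-image regression

Let $d\ge2$ and $B=[0,1]^d$. Divide $B$ into $p=M^d$ equal cubes with centers $s_1,\dots,s_p$, called voxels. We observe $\mathcal D_n=\{(Y_i,X_i)\}_{i\le n}$, where

$$Y_i=p^{-1/2}\sum_{j=1}^p\beta(s_j)X_{i,j}+\sigma Z_i. \tag{1}$$

The $Z_i$ are independent standard normal variables, independent of the predictors. As in the theory of Kang et al. (2016), $\sigma>0$ and the effects of any scalar covariates are known. Those effects have been subtracted.

### 2.2 Soft-thresholded Gaussian processes

For $\lambda\ge0$, put $g_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$. This function is 1-Lipschitz. The prior $\mathcal{STGP}(\lambda,\kappa)$ is the law of $\beta=g_\lambda(f)$, where $f$ is a centered stationary Gaussian process on $\mathbb R^d$ with continuous covariance $\kappa(s-s')$. Both $\lambda$ and $\kappa$ are deterministic and may depend on $n$. We measure the scale of the prior by

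$$L=\log\{n+\lambda+\kappa(0)\}.$$

Polynomial scale means $L=O(\log n)$. A function is called *periodic* if it has period one in each coordinate.

Our constructions use a finite set $\Omega\subset\mathbb R^d$ of $N$ frequencies and the kernel

$$\kappa_\Omega(s)=\frac{\lambda^2}{N}\sum_{\omega\in\Omega}\cos(2\pi\omega\cdot s). \tag{2}$$

Equivalently,

$$f(s)=\lambda N^{-1/2}\sum_{\omega\in\Omega}\{\xi_{\omega,1}\cos(2\pi\omega\cdot s)+\xi_{\omega,2}\sin(2\pi\omega\cdot s)\},$$

with $\xi$ standard normal in $\mathbb R^{2N}$. Note that $|f(s)|\le\lambda|\xi|$. Whatever the size of $\lambda>0$, each voxel has prior inclusion probability $2\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

## 3 Theoretical Properties

We first define the images and state the conditions. Lemmas 1 and 2 then lead to the lower bounds, Theorems 1 and 2. Theorems 3 and 4 give the constructions.

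### 3.1 Notation and definitions

Let $\mu$ be the uniform distribution on the voxels, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Norms $\|\cdot\|_{L^2(F)}$ use Lebesgue measure. We write $|\cdot|$ for Euclidean norm, Lebesgue measure or cardinality, as appropriate. Given the truth $\beta_0$, let $\mathcal U_r=\{\beta:\|\beta-\beta_0\|\le r\}$. When dealing with periodic functions we identify $B$ with the torus. Fix $0<r_0\le1/20$.

**Definition 1.** The class $\Theta$ consists of the functions $\beta=h1_R$ with the following properties.

1. *Smooth edges.* The set $R\subset[3r_0,1-3r_0]^d$ is compact and nonempty. Each point of $\partial R$ lies on the boundary of a closed $r_0$-ball contained in $R$, and on the boundary of an open $r_0$-ball disjoint from $R$.
2. *Jumps.* The function $h$ is periodic and $(1/r_0)$-Lipschitz, with $|h|\le2$ everywhere and $|h|\ge1$ on $R$.

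The subclass $\Theta_\circ$ also requires:

3. *Strong convexity.* The components of $R$ are convex and at mutual distance at least $r_0$. If a component $A$ has outer unit normal $\nu$ at $z\in\partial A$, then $A$ lies in the closed unit ball centered at $z-\nu$.

The sets $R_\pm=R\cap\{\pm h>0\}$ are at distance at least $2r_0$. Let $D(s)$ be the distance from $s$ to $\partial R$ on the torus. We use two standard consequences of property 1. First, each $s\notin\partial R$ lies in an open $r_0$-ball on its own side of $\partial R$, at distance at least $\min\{D(s),r_0\}$ from the boundary of that ball. Second,

$$|\{D\le t\}|\le Ct\quad(t>0),\qquad \mu\{D\le t\}\le Ct\quad(t\ge1/M). \tag{3}$$

**Definition 2.** A prior has *accuracy* $\varepsilon$ on a class $\mathcal C$ if $E_{\beta_0}\Pi(\mathcal U_\varepsilon\mid\mathcal D_n)\ge1/2$ for every $\beta_0\in\mathcal C$. A sequence of posteriors *contracts at rate* $\varepsilon_n$ on $\mathcal C$ if, for every $K_n\to\infty$,

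$$\inf_{\beta_0\in\mathcal C}E_{\beta_0}\Pi(\mathcal U_{K_n\varepsilon_n}\mid\mathcal D_n)\to1.$$

A lower bound on accuracy is thus also a lower bound on contraction rates.

### 3.2 Conditions

The following conditions are in force throughout.

**Condition 1.** For a fixed $b\ge1$, we have $n\le M\le n^b$.

**Condition 2.** The $X_i$ are independent and identically distributed. There are constants $c_0,c_{\max}>0$ such that, for all $u\in\mathbb R^p$,

$$E(u\cdot X_1)^2\le c_{\max}|u|^2,\qquad P(|u\cdot X_1|\ge c_0|u|)\ge c_0.$$

Condition 1 corresponds to the resolution assumption of Kang et al. (2016), and Condition 2 is a uniform version of their design assumption. It holds for centered Gaussian predictors whose covariance eigenvalues are bounded away from zero and infinity.

Constants $c,C>0$ depend only on $d,r_0,b,\sigma,c_0,c_{\max}$ and may change from line to line. All statements are for $n$ larger than such a constant.

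### 3.3 Lower bounds

Every prior with accuracy $\varepsilon$ on $\Theta_\circ$ satisfies

$$\varepsilon\ge cn^{-1/(d+2)}. \tag{4}$$

This is the usual minimax bound for Lipschitz functions. To obtain it, fix a ball $R$ and perturb $h=3/2$ by order $m^d$ disjoint bumps of width $1/m$ and height $c/m$, where $m\asymp n^{1/(d+2)}$. The Kullback–Leibler divergence in (1) is at most $Cn\|\beta-\beta'\|^2$. The Varshamov–Gilbert and Fano argument (Tsybakov, 2009, Chapter 2) therefore applies to any randomized estimator, including a posterior draw.

Our first lemma turns posterior accuracy into an approximation property.

**Lemma 1.** *Suppose that $\mathcal{STGP}(\lambda,\kappa)$ has accuracy $\varepsilon\le n^{-1/(2d+2)}$ on $\Theta_\circ$. There is a linear space $V$ with $\dim V\le Cn\varepsilon^2L^d$ such that each $\beta_0\in\Theta_\circ$ satisfies $\|g_\lambda(f)-\beta_0\|\le C\varepsilon$ for some $f\in V$. If $\kappa$ is periodic, one can take $\dim V\le Cn\varepsilon^2$.*

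The second bounds the dimension of such a space from below.

**Lemma 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\nu$ be a measure on a finite set. Let $P_{ij}$, for $i\le I$ and $j\le J$, be disjoint sets of measure at least $v>0$, where $I\ge2$ and $J\ge1$. For $i\le I$ and $\tau\in\{0,1\}^J$, let $\beta_{i\tau}$ be a function whose value on $P_{i'j}$ is $1$ if $i'<i$, is $\tau_j$ if $i'=i$, and is $0$ if $i'>i$. Suppose that a linear space $V$ contains functions $f_{i\tau}$ with*

$$\frac1{I2^J}\sum_{i,\tau}\int\{g_\lambda(f_{i\tau})-\beta_{i\tau}\}^2\,d\nu\le\frac{c_1Jv}{\log I}.$$

*Then $IJ\le C_1(1+\dim V)\log(I+\lambda)$.*

Counting sign patterns alone would give a dimension of order $J$. Lemma 2 multiplies this by the number $I$ of positions that the edge can take. Both lemmas are proved in Appendix 2.

**Theorem 1 (All stationary kernels).** *If $\mathcal{STGP}(\lambda,\kappa)$ has accuracy $\varepsilon$ on $\Theta_\circ$, then*

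$$\varepsilon\ge c\,(nL^{d+1})^{-1/(d+3)}(\log n)^{-1/2}.$$

*If $\kappa$ is periodic, $L^{d+1}$ can be replaced by $L$.*

*Proof.* We may assume $\varepsilon\le n^{-1/(2d+2)}$. For a large constant $K_1$, set

$$\delta=K_1\varepsilon^2\log n,\qquad I=\lfloor1/(8\delta)\rfloor,\qquad \rho_i=\tfrac18+(i-1)\delta. \tag{5}$$

Choose $J\asymp\delta^{-(d-1)/2}$ disjoint caps of radius $2K_2\sqrt\delta$ on the unit sphere. On cap $j$ take a smooth bump $b_j$ with values in $[0,1]$, equal to one on the concentric cap of half the radius. Its derivatives of order $l=1,2$ can be bounded by $C(K_2\sqrt\delta)^{-l}$.

Use polar coordinates about the center of $B$. Let $\beta_{i\tau}$ be the indicator of the body with radial function $\rho_i+\delta\sum_j\tau_jb_j$. If $K_2=K_2(d)$ is large, this body is a small $C^2$ perturbation of a ball, and its principal curvatures lie in $[2,16]$. Blaschke's rolling theorem (Schneider, 2014, Section 3.2) gives $\beta_{i\tau}\in\Theta_\circ$.

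Let $P_{ij}$ consist of the voxels with radius in $(\rho_i,\rho_i+\delta]$ and direction in the smaller cap $j$. By (4), $M\delta\to\infty$. Hence $\mu(P_{ij})\ge v=c\delta^{(d+1)/2}$ and $Jv\ge c\delta$, with $c$ independent of $K_1$. For large $K_1$, the functions supplied by Lemma 1 satisfy the hypothesis of Lemma 2. Therefore

$$(\varepsilon^2\log n)^{-(d+1)/2}\le Cn\varepsilon^2L^{d+1},$$

with $L$ in place of $L^{d+1}$ in the periodic case. Rearranging proves the theorem. ∎

Thus no stationary prior of polynomial scale improves on $n^{-1/(d+3)}$ by more than a logarithmic factor. The usual kernels stop well short of this limit.

**Theorem 2 (No gain for the usual kernels).** *Suppose that a prior has accuracy $\varepsilon$ on $\Theta_\circ$.*

*(a) If the prior is centered Gaussian, stationary or not, then $\varepsilon\ge cn^{-1/(2d+2)}$.*

*(b) If the prior is $\mathcal{STGP}(\lambda,\kappa)$ and $\kappa$ has a spectral density that is a nonincreasing function of $|\omega|$, then $\varepsilon\ge cn^{-1/(2d+2)}L^{-3/2}$.*

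Part (b) covers the isotropic Matérn and squared-exponential kernels, with any $n$-dependent smoothness and length scale.

### 3.4 Posterior contraction

Put $\varepsilon_n=n^{-1/(d+3)}\log n$. Let $\mathcal N$ be an $\varepsilon_n$-net of the unit sphere with $|\mathcal N|\le C\varepsilon_n^{-(d-1)}$. For a large constant $K=K(d,r_0)$, let $\Omega_1$ consist of the vectors $k\in\mathbb Z^d$ with $|k|_\infty\le\lceil1/\varepsilon_n\rceil$, together with all vectors

$$k+\frac{l\theta}{4d},\qquad k\in\mathbb Z^d,\ |k|_\infty\le K\log n,\quad\theta\in\mathcal N,\quad l\in\mathbb Z,\ |l|\le K\varepsilon_n^{-2}\log n.$$

The high frequencies lie in thin tubes around $|\mathcal N|$ lines.

**Theorem 3 (Turning bands).** *For $\lambda=n$, the posterior of $\mathcal{STGP}(\lambda,\kappa_{\Omega_1})$ contracts at rate $n^{-1/(d+3)}\log n$ on $\Theta_\circ$.*

This prior has polynomial scale, so the exponent in Theorem 1 is exact. By Theorem 2, it beats every centered Gaussian prior by a power of $n$.

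**Theorem 4 (Minimax rate at exponential scale).** *Let $m=\lceil n^{1/(d+2)}\rceil$, $\Omega_2=\{k\in\mathbb Z^d:|k|_\infty\le m\}$ and $\lambda=e^{c_2m}$, where $c_2=c_2(d,r_0)>0$ is sufficiently small. The posterior of $\mathcal{STGP}(\lambda,\kappa_{\Omega_2})$ contracts at rate $n^{-1/(d+2)}\log n$ on the whole class $\Theta$.*

This rate matches (4) up to a logarithm. Conversely, by Theorem 1, a periodic prior that comes within a power of $\log n$ of (4) must have $L\ge n^{1/(d+2)-o(1)}$. For a general stationary kernel it must have $L\ge n^{1/\{(d+1)(d+2)\}-o(1)}$.

In the proof of Theorem 4, our lower bound on the prior mass near the truth is only $e^{-Cn\varepsilon}$, rather than the customary $e^{-Cn\varepsilon^2}$. We compensate by comparing the volumes of the sets of latent functions that map into nested neighborhoods of the truth. Theorems 2–4 are proved in Appendix 2.

## 4 Discussion

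A threshold introduced to produce gradual transitions can also improve the recovery of jumps. At polynomial scale, the improvement requires abandoning radially decreasing spectra, and its largest possible size on strongly convex regions is given by Theorems 1 and 3. The remaining gap to the minimax rate can be closed, but only by a latent process whose scale is exponential in a power of $n$. Theorem 4 locates this limit and is not meant as a computational proposal.

Some questions remain. We have shown that the periodic bound in Theorem 1 is sharp at $L\asymp\log n$ and at $L\asymp n^{1/(d+2)}$, but not in between. We do not know the best polynomial-scale rate for regions with flat or concave edges. Our lower bounds for thresholded priors also do not cover nonstationary kernels or hyperpriors on $\lambda$ and $\kappa$.

## Appendix 1

### Prior mass and posterior accuracy

Write $\mathrm{LR}(\beta)$ for the likelihood ratio of $\beta$ to $\beta_0$.

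**Lemma A1.** *If $nr^2\ge1$, then for every $K>0$,*

$$P_{\beta_0}\Big\{\int\mathrm{LR}\,d\Pi<e^{-Knr^2}\Pi(\mathcal U_r)\Big\}\le C/K. \tag{6}$$

*If the prior has accuracy $\varepsilon\ge n^{-1/2}$ at $\beta_0$, then $\Pi(\mathcal U_\varepsilon)>0$ and, for a constant $C_0$,*

$$\Pi(\mathcal U_r)\le e^{C_0nr^2}\Pi(\mathcal U_\varepsilon)\qquad(r\ge\varepsilon). \tag{7}$$

*Proof.* This is the standard prior mass argument; see Castillo (2008, Lemma 1). We have $\log\mathrm{LR}=\sum_i(Z_ia_i-a_i^2/2)$, where $a_i$ depends only on $X_i$ and $Ea_i^2\le C\|\beta-\beta_0\|^2$. Thus $E|\log\mathrm{LR}|\le Cnr^2$ on $\mathcal U_r$. Jensen's inequality for $\Pi(\cdot\mid\mathcal U_r)$, followed by Markov's inequality, gives (6).

Choose $K$ so that the right side of (6) is $1/4$. Since $E\,\mathrm{LR}=1$, accuracy implies $1/2\le1/4+e^{Knr^2}\Pi(\mathcal U_\varepsilon)/\Pi(\mathcal U_r)$. This gives (7). ∎

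**Lemma A2.** *Suppose that the law of $g_\lambda(f)$ has accuracy $\varepsilon\ge n^{-1/2}$ at $\beta_0$. On the voxels, let $f=f_1+f_2$ with independent summands, where $f_2$ is centered Gaussian and $\operatorname{var}\langle f_2,u\rangle\le\|u\|^2/n$ for all $u$. Let $\Psi(f_1,f_2)$ be continuous, and 1-Lipschitz in $f_2$ for $\|\cdot\|$. Put $S=\{g_\lambda(f)\in\mathcal U_\varepsilon\}$. Then $\operatorname{var}(\Psi\mid f_1)\le1/n$ and, for a constant $K_0$,*

$$P\{|\Psi-E(\Psi\mid f_1)|>K_0\varepsilon\mid S\}\le1/4.$$

*Proof.* Write $f_2=A\xi$ with $\xi$ standard normal and $\|Ax\|\le|x|/\sqrt n$. The variance bound is the Gaussian Poincaré inequality.

Let $\mathcal E=\{|\Psi-E(\Psi\mid f_1)|>K_0\varepsilon\}$ and $t=\sqrt n\,\varepsilon\ge1$. Gaussian concentration gives $P(\mathcal E\mid f_1)\le2e^{-K_0^2t^2/2}$. For fixed $f_1$ and large $K_0$, the section of $S\cap\mathcal E$ in $\xi$ is therefore null or has measure $\Phi(-a)$ with $a\ge K_0t/2$.

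The Gaussian isoperimetric inequality (Borell, 1975) states that the $t$-neighborhood of a set of measure $\Phi(-a)$ has measure at least $\Phi(t-a)$. Moreover,

$$\Phi(t-a)\ge e^{at-t^2/2}\Phi(-a)\ge e^{(K_0-1)t^2/2}\Phi(-a).$$

Since $g_\lambda$ is 1-Lipschitz, $g_\lambda(f)\in\mathcal U_{2\varepsilon}$ on the $t$-neighborhood of the section. Integrating over $f_1$ and using (7) gives

$$e^{(K_0-1)t^2/2}P(S\cap\mathcal E)\le\Pi(\mathcal U_{2\varepsilon})\le e^{4C_0t^2}P(S).$$

Take $K_0$ large. ∎

**Lemma A3.** *Consider the prior with kernel (2) and $\lambda\ge1$. Let $\varepsilon\to0$ with $n\varepsilon^2\to\infty$. Suppose that $N\log n\le Cn\varepsilon^2$ and $N\log\lambda\le Cn\varepsilon$, and that for all $\beta_0\in\mathcal C$,*

$$\Pi(\mathcal U_{C\varepsilon})\ge e^{-Cn\varepsilon},\qquad\Pi(\mathcal U_r)\le e^{Cn\varepsilon r}\Pi(\mathcal U_{C\varepsilon})\quad(\varepsilon\le r\le1). \tag{8}$$

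*Then the posterior contracts at rate $\varepsilon$ on $\mathcal C$.*

*Proof.* The squared Hellinger distance for one observation is $2E(1-e^{-a^2/8})$, where $a$ is the difference of the two regression means divided by $\sigma$. By Condition 2, the distance lies between $c\min(\|\beta-\beta'\|,1)$ and $C\|\beta-\beta'\|$. For two laws at Hellinger distance $\eta$, there is a test of the first against the $\eta/2$-ball around the second with both errors at most $e^{-n\eta^2/8}$ (Ghosal and van der Vaart, 2017, Appendix D).

It suffices to treat integers $K=K_n\to\infty$ with $K\varepsilon\to0$. Cover the values of $\beta$ outside $\mathcal U_{K\varepsilon}$ by three kinds of set:

- the shells $\mathcal U_{(j+1)\varepsilon}\setminus\mathcal U_{j\varepsilon}$ for $K\le j\le1/\varepsilon-1$;
- the outer set, where $\|\beta-\beta_0\|>1/2$ and $|\xi|\le n$;
- the event $|\xi|>n$, which has prior mass at most $e^{-n}$.

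The hyperplanes $f(s_j)=\pm\lambda$ cut $\mathbb R^{2N}$ into at most $(2p+1)^{2N}$ closed regions, on each of which $\beta$ is affine in $\xi$. The part of a shell in the support of the prior is therefore covered by $(Cp/\varepsilon)^{2N}\le e^{Cn\varepsilon^2}$ balls of radius $\varepsilon$ centered in it. The outer set is covered by $(Cn\lambda/\varepsilon)^{2N}\le e^{Cn\varepsilon}$ such balls.

Take the maximum of the associated tests, and apply (6) at radius $C\varepsilon$ together with (8). The expected posterior mass outside $\mathcal U_{K\varepsilon}$ is at most

$$\frac CK+2\sum_{j\ge K}e^{(CK+Cj-cj^2)n\varepsilon^2}+3e^{CKn\varepsilon^2+Cn\varepsilon-cn}.$$

This tends to zero, uniformly in $\beta_0$. ∎

### Trigonometric polynomials

Let $\mathcal T_m$ be the space of complex periodic trigonometric polynomials of degree at most $m$ in each variable. For $h$ as in Definition 1, convolution with the Jackson kernel gives a real $h_m\in\mathcal T_m$ with $|h_m|\le2$ and $|h_m-h|\le C/m$.

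**Lemma A4.** *Let $q\ge1$ be an integer.*

*(a) For $0<w<1/2$, there is a nonnegative periodic trigonometric polynomial in one variable, of degree at most $4q/w$ and integral one, whose mass on $w\le|x|\le1/2$ is at most $e^{-q}$.*

*(b) Given subsets $A$ of the torus at mutual distance at least $r_0$, there are trigonometric polynomials $\chi_A\ge0$ of degree at most $Cq$ with $\sum_A\chi_A\le1$. They satisfy $\chi_A\ge1-e^{-q}$ on $A$, and $\chi_A\le e^{-q}$ at distance at least $r_0/2$ from $A$.*

*Proof.* For (a), normalize $\{\sin(\pi ax)/(a\sin\pi x)\}^{2q}$ with $a=\lceil4/w\rceil$. Before normalization, its mass on $|x|\le1/(2a)$ is at least $a^{-1}(2/\pi)^{2q}$, and its mass on $w\le|x|\le1/2$ is at most $2w(2aw)^{-2q}$. The ratio is at most $8(\pi/16)^{2q}\le e^{-q}$.

For (b), take the $d$-fold product of this kernel, with $w=r_0/(4d)$ and $q+d$ in place of $q$. Convolve it with the indicators of the $r_0/4$-neighborhoods of the sets. ∎

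**Lemma A5.** *Let $R$ be as in Definition 1, let $m$ be large, and let $u\in\mathcal T_m$. Then:*

*(a) $\|u\|_\infty\le|F|^{-1/2}4^{dm/|F|}\|u\|_{L^2(F)}$ for every $F\subset B$ of positive measure;*

*(b) $|u(s)|^2\le Cm^dD(s)^{-1/2}\|u\|_{L^2(R)}^2$ for $s$ in the interior of $R$;*

*(c) $|u|+|\nabla u|\le m^C\|u\|_{L^2(R)}$ on $R$.*

*Proof.* Mahler's (1962) inequality bounds the sum of the moduli of the coefficients of $u$ by $4^{dm}\exp\int_B\log|u|$. Hence $\int_F\log(\|u\|_\infty/|u|)\le dm\log4$. Jensen's inequality on $F$ gives (a).

Let $A\subset R$ be an $r_0$-ball. By (a), the moduli of the coefficients of $u$ sum to at most $e^{Cm}\|u\|_{L^2(A)}$. For a large constant $C'$, the Taylor polynomial $P$ of degree $\lceil C'm\rceil$ therefore approximates $u$ and its gradient on $A$ within $e^{-m}\|u\|_{L^2(A)}$. It suffices to prove (b) and (c) for $P$ on $A$. Part (c) follows from the Markov and Nikolskii inequalities on a ball.

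For (b), rescale $A$ to the unit ball and consider $Q(x,x_{d+1})=|P(x)|^2x_{d+1}$ on the sphere $S^d$. Polynomials of degree $O(m)$ on $S^d$ form a rotation-invariant space of dimension $O(m^d)$. Its reproducing kernel is constant on the diagonal, so

$$\|Q\|_\infty^2\le Cm^d\int_{S^d} Q^2\le Cm^d\|Q\|_\infty\int_{S^d}|Q|.$$

Since $\int_{S^d}|Q|=2\int_A|P|^2$, we obtain $|P(x)|^2\sqrt{1-|x|^2}\le Cm^d\int_A|P|^2$. Choose $A$ so that $s$ is at distance at least $\min\{D(s),r_0\}$ from $\partial A$. ∎

For $1\le\lambda\le e^m$, let $w=1$ on $R$ and $w=\lambda^{-2}$ on $B\setminus R$. Put $\|u\|_*^2=\int_Bw|u|^2$. Let $\phi_1,\dots,\phi_N$ be a real orthonormal basis of $\mathcal T_m$ for this norm, where $N=(2m+1)^d$. Define

$$\Gamma(z)=\sum_l|\phi_l(z)|^2=\sup_{\|u\|_*\le1}|u(z)|^2,\qquad z\in\mathbb C^d.$$

Lemma A5, the bound (3), and the inequalities $\|1\|_*\le1$ and $\|u\|_\infty^2\le N\|u\|^2_{L^2(B)}$ give

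$$1\le\Gamma\le N\lambda^2\ \text{on }B,\qquad\Gamma\le m^C\ \text{on }R,\qquad\int_E\Gamma\le Cm^d|E|^{1/2}\quad(E\subset R). \tag{9}$$

**Lemma A6.** *Fix an integer $m_0$. For large $m$ there is a real $W^*\in\mathcal T_{m-m_0}$ with $\Gamma^{1/2}\le W^*\le m^C\Gamma^{1/2}$ on $B$. The constants may depend on $m_0$.*

*Proof.* By Lemma A5(c) and Parseval's identity, each partial derivative has operator norm at most $m^C$ on $(\mathcal T_m,\|\cdot\|_*)$. Translation by $z\in\mathbb C^d$, which is $\exp(z\cdot\nabla)$, thus has norm at most 2 when $|z|\le m^{-C}$.

Use the variables $\zeta_i=e^{2\pi\mathrm i z_i}$, and put $G(\zeta)=\sum_l|(\zeta_1\cdots\zeta_d)^m\phi_l|^2$. This is a sum of squared moduli of polynomials of degree at most $2m$ in each variable, so $\log G$ is plurisubharmonic on $\mathbb C^d$. On the torus $|\zeta_i|=1$ we have $G=\Gamma$. By the translation bound, $G$ varies by at most a constant factor on any ball of radius $\rho=m^{-C}$ centered on the torus.

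We use Hörmander (1990, Theorem 4.4.2). It states that if $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial u=\alpha$ has a solution with

$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.$$

Fix $\zeta_0$ on the torus, and set $a=\frac12-(m_0+d+2)/(2m)$. Apply the theorem with $\varphi=a\log G+2d\log|\zeta-\zeta_0|$ and $\alpha=\bar\partial\eta$. Here $\eta$ is a cutoff equal to one on the $\rho/2$-ball about $\zeta_0$, supported in the $\rho$-ball, with gradient $O(1/\rho)$.

The solution $u$ is holomorphic near $\zeta_0$. It vanishes there, because $|\zeta-\zeta_0|^{-2d}$ is not locally integrable. Hence $v=\eta-u$ is entire, $v(\zeta_0)=1$, and

$$\int|v|^2G^{-a}(1+|\zeta|^2)^{-d-2}\le m^CG(\zeta_0)^{-a}. \tag{10}$$

The function $G$ is bounded by a multiple of $\prod_i(1+|\zeta_i|^2)^{2m}$. So $v$ is square integrable against $\prod_i(1+|\zeta_i|^2)^{-(2am+d+2)}$. Monomials are orthogonal for this weight. It follows that $v$ is a polynomial of degree at most $2am+d+2=m-m_0$ in each variable.

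By (10) and the mean value inequality, $|v|^2\le m^C\{G/G(\zeta_0)\}^a$ within $\rho/2$ of the torus. Cauchy's estimate then gives $|v|\ge1/2$ within distance $m^{-C}$ of $\zeta_0$.

Now sum $G(\zeta_0)^a|v|^2$ over a net of the torus with that mesh and polynomially many points $\zeta_0$. On the torus, the sum belongs to $\mathcal T_{m-m_0}$ and lies between $c\Gamma^a$ and $m^C\Gamma^a$. Finally, $1\le\Gamma^{1/2-a}\le C$ by (9). A constant multiple of the sum is the required $W^*$. ∎

## Appendix 2

We use repeatedly the inequality

$$|g_\lambda(x)-1|\ge\min(|x-\lambda-1|,1). \tag{11}$$

### Proof of Lemma 1

*Splitting the process.* Let $\mathcal K=\mathbb Z^d\cap[-M/2,M/2)^d$ and $Q_k=k+[0,1)^d$. Reduce the spectral measure of $\kappa$ modulo $M\mathbb Z^d$ to a measure $F$ on $\bigcup_{k\in\mathcal K}Q_k$. For voxels $s,s'$,

$$\kappa(s-s')=\int\cos\{2\pi\omega\cdot(s-s')\}\,F(d\omega).$$

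Put $F_k=F(Q_k)$, $t=e^{-4\pi d}/n$, $\Lambda=\{k:F_k>t\}$ and $T=\sum_k\min(F_k,t)$. Let $F^{(2)}$ equal $\min(1,t/F_k)F$ on $Q_k$, and let $F^{(1)}=F-F^{(2)}$. Through the same cosine formula, these measures define independent Gaussian vectors with $f=f_1+f_2$ in law. Each $f_2(s)$ has variance $T$, and $F^{(1)}$ lives on the cells indexed by $\Lambda$.

Write $\hat u(\omega)=\int u(s)e^{2\pi\mathrm i\omega\cdot s}d\mu$. On $Q_k$, expand $e^{2\pi\mathrm i(\omega-k)\cdot s}$ in monomials $s^\alpha$. Minkowski's inequality and the discrete Parseval identity give

$$\Big(\sum_k\sup_{Q_k}|\hat u|^2\Big)^{1/2}\le\sum_\alpha\frac{(2\pi)^{|\alpha|_1}}{\alpha!}\|s^\alpha u\|\le e^{2\pi d}\|u\|.$$

Hence $\operatorname{var}\langle f_2,u\rangle=\int|\hat u|^2dF^{(2)}\le\|u\|^2/n$. By (4), $\varepsilon\ge n^{-1/2}$, so Lemma A2 applies.

*Counting the cells.* Let $\beta_0=1_R$, where $R$ is the central ball of radius $1/4$. Take

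$$\Psi=\|1_R\min(|f_1+f_2-\lambda-1|,1)\|.$$

By (11), $\Psi\le\varepsilon$ on $S$. Lemma A2 then provides a value of $f_1$ with $E(\Psi^2\mid f_1)\le(K_0+1)^2\varepsilon^2+1/n$. On the other hand, shifting a centered normal variable stochastically increases its modulus. So $E(\Psi^2\mid f_1)\ge c\min(T,1)$ for every $f_1$. Since $\varepsilon$ is small,

$$T=\sum_k\min(F_k,t)\le C\varepsilon^2,\qquad|\Lambda|\le Cn\varepsilon^2. \tag{12}$$

*The space.* Put $\ell=\lceil3L\rceil$, and let

$$V=\operatorname{span}\{s^\alpha\cos(2\pi k\cdot s),\ s^\alpha\sin(2\pi k\cdot s):k\in\Lambda,\ |\alpha|_1\le\ell\}. \tag{13}$$

Its dimension is at most $Cn\varepsilon^2L^d$. In the spectral representation of $f_1$, replace $e^{2\pi\mathrm i(\omega-k)\cdot s}$ on each $Q_k$ by its Taylor polynomial of degree $\ell$. The error is at most $(2\pi d)^{\ell+1}/(\ell+1)!\le e^{-\ell}$. Thus $f_1=f_V+f_3$, where $f_V\in V$ and $f_3$ is centered Gaussian with $E\|f_3\|^2\le\kappa(0)e^{-2\ell}\le e^{-5L}$. Since $\varepsilon^2\ge e^{-L}$, the Gaussian tail bound gives

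$$P(\|f_3\|>\varepsilon)\le2\exp(-e^{4L}/4).$$

Now let $\beta_0\in\Theta_\circ$ be arbitrary. For $r^2=4\kappa(0)+16$, Markov's inequality gives $\Pi(\mathcal U_r)\ge1/2$. By (7), $P(S)\ge\exp(-Ce^{2L})$, and so $P(\|f_3\|>\varepsilon\mid S)\le1/4$. Lemma A2 with $\Psi=\|f_2\|$, together with (12), gives $P(\|f_2\|>C\varepsilon\mid S)\le1/4$. Some realization in $S$ avoids both events, and for it $\|g_\lambda(f_V)-\beta_0\|\le C\varepsilon$.

If $\kappa$ is periodic, $F$ is supported on integer vectors. Then $\ell=0$ suffices and $f_3=0$. ∎

### Proof of Lemma 2

*Sampling.* Put $\gamma=c_1/\log I$. Draw one point from each $P_{ij}$, using the normalized restriction of $\nu$. Call the points with first index $i$ row $i$. Let $e_{i\tau}$ be the sum of $\{g_\lambda(f_{i\tau})-\beta_{i\tau}\}^2$ over all $IJ$ points. The average of the $e_{i\tau}$ has expectation at most $\gamma J$, so we can fix points for which it is at most $\gamma J$.

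Call $(i,\tau)$ good if $e_{i\tau}\le8\gamma J$. Call row $i$ good if $(i,\tau)$ is good for at least three quarters of the patterns $\tau$. By Markov's inequality, at least half of the rows are good.

Let $U\subset\mathbb R^{IJ}$ be spanned by the constants and the restrictions of $V$ to the sample. For a good pair, put $u=\lambda+1-f_{i\tau}\in U$. For small $c_1$, it has three properties.

1. We have $|u|^2\le9IJ(\lambda+1)^2$, since $|x|\le\lambda+|g_\lambda(x)|$.
2. By (11), the set $Z$ of points in rows before $i$ where $|u(x)|>1$ has at most $8\gamma J$ elements. On the remaining points of those rows, $\sum u(x)^2\le8\gamma J$.
3. At all but $128\gamma J$ points of row $i$, we have $u<1/4$ if $\tau_j=1$ and $u>3/4$ if $\tau_j=0$.

*Determinants.* Set $\rho=\gamma/\{9I(\lambda+1)^2\}$, and define quadratic forms on $U$ by

$$Q_i(u)=\rho|u|^2+\sum_{x\text{ in rows }1,\dots,i}u(x)^2.$$

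The numbers $\Delta_i=\log(\det Q_i/\det Q_{i-1})$ are nonnegative, and

$$\sum_i\Delta_i=(\dim U)\log(1+1/\rho)\le C(1+\dim V)\log(I+\lambda).$$

It is enough to show that $\Delta_i>\eta J\log2$ for every good row, with an absolute constant $\eta>0$.

Suppose that this fails for a good row $i$. Let $Au$ be the vector formed by $\rho^{1/2}u$ and the values of $u$ on the earlier rows, so that $|Au|^2=Q_{i-1}(u)$. Define a linear map $T$ that sends $Au$ to the values of $u$ on row $i$ and vanishes on the orthogonal complement of the range of $A$. Then $\Delta_i=\sum_l\log(1+t_l^2)$, where the $t_l$ are the singular values of $T$. At most $\eta J$ of them exceed one. Hence $T=T_1+T_2$, where $T_1$ has rank at most $\eta J$ and $T_2$ has operator norm at most one.

*Counting patterns.* For a good pair, properties 1 and 2 give $Au=y+y'$, where $y$ is supported on the coordinates $Z$ and $|y'|^2\le9\gamma J$. Row $i$ of $u$ is therefore within squared distance $9\gamma J$ of $w=Ty+T_1y'$. The vector $w$ lies in a subspace of dimension at most $(\eta+8\gamma)J$ that depends on $\tau$ only through $Z$.

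The two vectors differ by $1/4$ or more in at most $144\gamma J$ coordinates. By property 3, $\tau$ differs from $(1\{w_j<1/2\})_{j\le J}$ in at most $272\gamma J$ coordinates.

A subspace of dimension $q$ produces at most $\sum_{l\le q}\binom Jl$ such threshold patterns, by Sauer's lemma. Also, $\sum_{l\le x}\binom al\le(ea/x)^x$ for real $0<x\le a$. Counting the sets $Z$, the threshold patterns and the changed coordinates, the number of good $\tau$ is at most

$$\left[\Big(\frac{eI}{8\gamma}\Big)^{8\gamma}\Big(\frac e{\eta+8\gamma}\Big)^{\eta+8\gamma}\Big(\frac e{272\gamma}\Big)^{272\gamma}\right]^J.$$

Since $\gamma\log I=c_1$, this is at most $(4/3)^J$ when $c_1$ and $\eta$ are small absolute constants. But $(4/3)^J<\frac34\,2^J$ for all $J\ge1$, which is a contradiction. ∎

### Proof of Theorem 2

We may assume $\varepsilon\le n^{-1/(2d+2)}$.

*(a)* Let $v_j$ be the eigenvalues of the prior covariance in $L^2(\mu)$. Split $f=f_1+f_2$ along the eigenvectors, giving $f_2$ the eigenvalues $\min(v_j,1/n)$. Then $f_1$ lies in the span $V$ of the eigenvectors with $v_j>1/n$. Lemma A2, with $\lambda=0$ and $\Psi=\|f-\beta_0\|$, gives a value of $f_1$ such that

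$$\|f_1-\beta_0\|^2+\sum_j\min(v_j,1/n)=E(\Psi^2\mid f_1)\le C\varepsilon^2.$$

So $\dim V\le Cn\varepsilon^2$, and $V$ approximates every element of $\Theta_\circ$ within $C\varepsilon$.

The class contains the indicators of all balls with radius $\rho\in[1/8,1/4]$ and center within $1/20$ of the center of $B$. A sum $V'$ of boundedly many cyclic grid translates of $V$ therefore approximates all cyclic grid translates of the central balls. Averaged over translates and radii, the second moment operator of this family is diagonal in the discrete Fourier basis.

The continuous Fourier coefficient of a ball at $k$ has modulus $(\rho/|k|)^{d/2}|J_{d/2}(2\pi\rho|k|)|$, where $J_{d/2}$ is the Bessel function. By its asymptotic expansion, the mean square over $\rho$ is at least $c|k|^{-d-1}$ for large $|k|$. The discrete coefficient differs by $O(|k|/M)$, which is negligible in comparison when $|k|\le Cn^{1/(d+1)}$.

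Choose $m=C(n\varepsilon^2)^{1/d}$ so that at least $2\dim V'$ frequencies satisfy $m/2\le|k|\le m$. The mean squared distance to $V'$ is at least the sum of the eigenvalues after the largest $\dim V'$ are removed. Thus $C\varepsilon^2\ge c/m$, which proves (a).

*(b)* Use the notation of the proof of Lemma 1. We first show that every $k\in\Lambda$ satisfies $|k|\le m:=C(n\varepsilon^2)^{1/d}$. We may assume that $|k|$ exceeds a large constant.

The mass $F_k>t$ is the sum of the spectral masses of the cells $Q_{k+Mj}$, $j\in\mathbb Z^d$, and $|k+Mj|\ge|k|$ for all $j$. Some cone of half-angle $\pi/12$, with unit axis $\theta$, contains indices $k+Mj$ whose cells carry total mass at least $ct$.

Let $v$ be an integer vector within $|k|/(8d)$ of $|k|\theta/2$. For $\omega$ in any of these cells,

$$\omega\cdot v\ge|v|\{|k|\cos(\pi/6)-\sqrt d\}\ge|v|^2/2.$$

Hence $|\omega-v|\le|\omega|$. Monotonicity of the spectral density gives $F_{k-v}\ge ct$, with the index read modulo $M$. There are at least $c|k|^d$ such vectors $v$, and they are distinct modulo $M$. Now (12) gives $|k|^d\le Cn\varepsilon^2$.

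Consequently, on a line of voxels parallel to the first axis, the space (13) has dimension at most $CmL$. With $\delta,I,\rho_i$ as in (5), let $\beta_{i\tau}$, for $\tau\in\{0,1\}$, be the indicator of the central ball of radius $\rho_i+\tau\delta$. Take the approximants given by Lemma 1.

A fixed fraction of the voxel lines pass within $1/16$ of the center. On one of them, with its uniform distribution $\nu$, the squared error averaged over $(i,\tau)$ is at most $C\varepsilon^2$. Each shell with radii in $(\rho_i,\rho_i+\delta]$ has $\nu$-measure at least $\delta/2$. For large $K_1$, Lemma 2 with $J=1$ gives

$$(\varepsilon^2\log n)^{-1}\le C(n\varepsilon^2)^{1/d}L^2.$$

Since $\log n\le L$, part (b) follows. ∎

### Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$, $\delta=\varepsilon^2$ and $m=\lceil1/\varepsilon\rceil$. We have $N=|\Omega_1|\le C\varepsilon^{-(d+1)}(\log n)^{d+1}$, so $N\log n\le Cn\varepsilon^2$. By Lemma A3, it suffices to prove that $\Pi(\mathcal U_{C\varepsilon})\ge e^{-CN\log n}$ for every $\beta_0=h1_R\in\Theta_\circ$.

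*A sum of ridges.* Convolve the $4d$-periodic indicator of $[-3\delta/4,2d]$ with the kernel of Lemma A4(a), rescaled to that period, with $w=\delta/(16d)$ and $q=\lceil3\log n\rceil$. This gives a trigonometric polynomial $\psi$ of degree at most $C\delta^{-1}\log n$ with

$$0\le\psi\le1,\qquad\psi\ge\tfrac23\ \text{on }[-\delta/2,d],\qquad\psi\le n^{-3}\ \text{on }[-d,-\delta].$$

For a component $A$ of $R$, let $H_A(\theta)=\max_{z\in A}\theta\cdot z$ and

$$W_A(s)=3\sum_{\theta\in\mathcal N}\psi\{\theta\cdot s-H_A(\theta)\}.$$

Then $0\le W_A\le3|\mathcal N|\le\lambda$. If $s\in A$ and $D(s)\ge\delta$, every argument of $\psi$ lies in $[-d,-\delta]$, so $W_A(s)\le1/n$.

If $s\in B\setminus A$, let $z$ be its nearest point in $A$, with outer normal $\nu$. Choose $\theta\in\mathcal N$ with $|\theta-\nu|\le\varepsilon$. Strong convexity gives

$$H_A(\theta)\le\theta\cdot(z-\nu)+1=\theta\cdot z+\tfrac12|\theta-\nu|^2\le\theta\cdot s+\delta/2.$$

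Hence $W_A(s)\ge2$.

*The latent approximant.* Let $e_A$ be the sign of $h$ on $A$. Take $\chi_A$ from Lemma A4(b) with $q=\lceil2\log n\rceil$, and put

$$f_0=h_m+\sum_Ae_A\chi_A(\lambda-W_A).$$

On $B$ we have $|f_0|\le\lambda+2$, and on $B\setminus R$ we have $|f_0|\le\lambda$. On $A\cap\{D\ge\delta\}$ we have $|f_0-e_A\lambda-h|\le C\varepsilon$. By (3), $\|g_\lambda(f_0)-\beta_0\|\le C\varepsilon$.

*Prior mass.* For large $K$, all frequencies of $f_0$ belong to $\Omega_1$. By Parseval and Cauchy–Schwarz, the coefficients of $\psi$ have $\ell^1$ norm at most $C(\delta^{-1}\log n)^{1/2}$. Those of $\lambda-W_A$ therefore have $\ell^1$ norm at most $\lambda+C\varepsilon^{-d}(\log n)^{1/2}\le2\lambda$.

The coefficients of $\chi_A$ and $h_m$ have bounded $\ell^2$ norm, and the number of components is bounded. By Young's inequality, the coefficients of $f_0$ have $\ell^2$ norm at most $C\lambda$. Thus $f_0$ corresponds to a vector $\xi_0$ with $|\xi_0|^2\le CN$.

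The event $|\xi-\xi_0|\le n^{-2}$ has probability at least $e^{-CN\log n}$. On this event $|f-f_0|\le1/n$, which proves the required bound. ∎

### Proof of Theorem 4

Put $\varepsilon=n^{-1/(d+2)}\log n$ and $N=(2m+1)^d$. Then $n\varepsilon\asymp m^{d+1}\log n$ and $n\varepsilon^2\asymp N\log^2n$. By Lemma A3, it remains to verify (8).

Fix $\beta_0=h1_R\in\Theta$, and use $w$, $\|\cdot\|_*$, $\phi_l$ and $\Gamma$ from Appendix 1. Let $\operatorname{vol}$ be Lebesgue measure on the real elements of $\mathcal T_m$, in the coordinates of the basis $(\phi_l)$. The prior density of $f$ with respect to $\operatorname{vol}$ is

$$\varpi\exp\{-N\|f\|_{L^2(B)}^2/(2\lambda^2)\}.$$

Since $\|\cdot\|_*\le\|\cdot\|_{L^2(B)}$, the normalizing constant satisfies $\varpi\ge\{N/(2\pi\lambda^2)\}^{N/2}\ge\lambda^{-N}$.

*Step 1: separating the signs.* Let $U_\pm$ be the $r_0/2$-neighborhoods of $R_\pm$. Apply Lemma A4(b) to $R_\pm$ with $q=\lceil2c_2m\rceil$, and subtract the two polynomials. For small $c_2$, this gives $\chi\in\mathcal T_m$ with

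$$|\chi|\le1,\qquad|\chi\mp1|\le2\lambda^{-2}\ \text{on }R_\pm,\qquad\pm\chi\le\lambda^{-2}\ \text{off }U_\pm.$$

Doing the same for $U_\pm$ with $q=2$ gives $\tilde\chi$ of bounded degree $m_0$, with $|\tilde\chi|\le1$ and $\pm\tilde\chi\ge1/2$ on $U_\pm$.

*Step 2: a barrier.* Take $W^*$ from Lemma A6, and put $W=m^{-K_1}W^*$. By (9), for a large constant $K_1$ we have $W\le1/n$ on $R$ and $W\le\lambda/4$ on $B$. We claim that, for a large constant $K_2$,

$$W(z)\ge8\quad\text{whenever }z\notin R\text{ and }D(z)\ge\delta:=K_2(\log n/m)^2. \tag{14}$$

Extend $R$ periodically. The point $z$ lies in an open $r_0$-ball disjoint from $R$, with center $o$ and $|z-o|\le r_0-\delta$. Define $Q\in\mathcal T_1$ by

$$Q(z+x)=r_0^2-|z-o|^2-\sum_i(z_i-o_i)\frac{\sin(2\pi x_i)}\pi-C\sum_i\sin^2(\pi x_i).$$

For large $C$, we have $Q(z+x)\le r_0^2-|z+x-o|^2$ whenever $|x|_\infty\le1/2$. Thus $Q\le0$ on $R$. After dividing by a constant, we also have $|Q|\le1$ and $Q(z)\ge c\delta$.

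Let $u=T_l(1+Q)$, where $T_l$ is the Chebyshev polynomial of degree $l=\lfloor c_2m/2\rfloor$. Then $|u|\le1$ on $R$ and $|u|\le4^l\le\lambda$ on $B$, so $\|u\|_*\le1$. Hence

$$W^*(z)\ge\Gamma(z)^{1/2}\ge T_l(1+c\delta)\ge\tfrac12e^{cl\sqrt\delta}\ge8m^{K_1}$$

for large $K_2$. This proves (14).

*Step 3: mass near the truth.* Consider

$$f=\lambda\chi-\tilde\chi W+h_m+u,\qquad u\in\mathcal T_m\text{ real},\quad\|u\|_*\le m^{-K_1}/4.$$

These functions belong to $\mathcal T_m$, and $|u|\le W/4$ by Lemma A6. On $U_+$ we have $f\le\lambda+2-W/4$. Off $U_+$,

$$f\le\lambda^{-1}+2+5W/4\le\lambda+2-W/4.$$

The same bounds hold for $-f$, using $U_-$. Thus $|g_\lambda(f)|\le2$ everywhere, and $g_\lambda(f)=0$ at the points in (14). On $R_\pm$ we have $|f\mp\lambda-h|\le C/m$. By (3), $g_\lambda(f)\in\mathcal U_{C\varepsilon}$.

These functions form a ball of volume at least $e^{-CN\log n}$, on which the prior density is at least $\varpi e^{-2N}$. Therefore

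$$\Pi(\mathcal U_{C\varepsilon})\ge\varpi e^{-CN\log n}\ge e^{-Cn\varepsilon}. \tag{15}$$

This proves the first part of (8), and the second part when $r$ exceeds any fixed positive constant.

*Step 4: volume of larger neighborhoods.* Let $\varepsilon\le r\le c$, with $c$ small, and let $S_r$ be the set of real $f\in\mathcal T_m$ with $g_\lambda(f)\in\mathcal U_r$. Put $y=\lambda\operatorname{sgn}\beta_0$. For $f\in S_r$, define

$$E=\{s\in R:|f(s)-y(s)|>3\}.$$

On $E$ we have $|g_\lambda(f)-\beta_0|\ge1$, so $\mu(E)\le r^2$.

To pass to Lebesgue measure, partition $B$ into cubes of side $m^{-2}$, and let $R'$ be the union of those contained in $R$. By (3), $|R\setminus R'|\le Cm^{-2}$. The set $E\cap R'$ meets each axis-parallel line in $O(m^2)$ intervals, because a nonconstant trigonometric polynomial of degree $m$ takes each value at most $2m$ times per period. Replacing Lebesgue measure by the grid, one coordinate at a time, changes the measure of this set by $O(m^2/M)=O(m^{-2})$. Hence $|E|\le Cr^2$.

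Let $T_E$ be the matrix with entries $\int_E\phi_l\phi_{l'}$. Its trace is at most $Cm^dr$, by (9). Lemma A5(a) with $F=R\setminus E$ shows that its eigenvalues lie in $[0,1-e^{-Cm}]$. On this interval, $-\log(1-x)\le Cmx$. Thus

$$\det(\mathrm{Id}-T_E)\ge e^{-Cm^{d+1}r}. \tag{16}$$

Since $M>2m$, we have $\|f\|_{L^2(B)}=\|f\|\le\lambda+3$, and so $\|f\|_\infty\le2\lambda\sqrt N$. It follows that $\sqrt w\,|f-y|\le3\sqrt N$ on $B\setminus E$.

For $x\in B^N$, put $\Xi(x)=\det\{\sqrt{w(x_i)}\,\phi_l(x_i)\}_{i,l}$. The integral form of the Cauchy–Binet identity gives

$$\int_{B^N}\Xi^2=N!,\qquad\int_{(B\setminus E)^N}\Xi^2=N!\det(\mathrm{Id}-T_E).$$

By (16), every $f\in S_r$ therefore satisfies

$$e^{-Cm^{d+1}r}\le\frac1{N!}\int_{B^N}\Xi(x)^2\prod_i1\Big\{\sqrt{w(x_i)}\,|f(x_i)-y(x_i)|\le3\sqrt N\Big\}\,dx.$$

Integrate this inequality over $f\in S_r$. For fixed $x$ with $\Xi(x)\ne0$, the constraints define a parallelepiped of volume $(6\sqrt N)^N/|\Xi(x)|$. Since $\int|\Xi|\le\sqrt{N!}$, we obtain

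$$\operatorname{vol}(S_r)\le e^{Cm^{d+1}r}(6\sqrt N)^N.$$

The prior density never exceeds $\varpi$. Combining the last bound with (15) gives

$$\frac{\Pi(\mathcal U_r)}{\Pi(\mathcal U_{C\varepsilon})}\le\exp(Cm^{d+1}r+CN\log n)\le e^{Cn\varepsilon r}.$$

This completes the verification of (8). ∎

## References

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30. arXiv:2112.05679.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* 2.

Cohen, A., Dolbeault, M., Mula, O. and Somacal, A. (2022). Nonlinear approximation spaces for inverse problems. arXiv:2209.09314.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry* 1.

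Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Goldsmith, J., Huang, L. and Crainiceanu, C. M. (2014). Smooth scalar-on-image regression via spatial Bayesian variable selection. *Journal of Computational and Graphical Statistics* 23.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Kang, J., Reich, B. J. and Staicu, A.-M. (2016). Scalar-on-image regression via the soft-thresholded Gaussian process. arXiv:1604.03192. Published in *Biometrika* 105 (2018).

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

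Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. *Annals of Statistics* 45.

Mahler, K. (1962). On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society* 37.

Matheron, G. (1973). The intrinsic random functions and their applications. *Advances in Applied Probability* 5.

Saul, L. K. (2022). A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM Journal on Mathematics of Data Science* 4.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
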